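# From Path Consistency to Selection Consistency in High-Dimensional Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem of picking the true model from a solution path is studied when the path and the choice must use the same observations. For the Gaussian linear model, it is shown that this step needs no held-out data, no reduction of the noise, and no signal of order $\sqrt{\log p/n}$. If any algorithm lists $M$ members of a well-separated finite class and misses the true one with probability $\delta$, then one member can be selected with error probability about $2\sqrt{M\delta}$, in any dimension. This order is optimal. For real-valued coefficients we propose Line Search Selection (LSS), which reruns the path algorithm along one line for each pair of candidates. LSS turns any algorithm with a sufficiently small polynomial failure probability into a consistent selector, under a beta-min condition of the order needed for $M$ fixed models. For LASSO, its error probability is at most $M\delta^{1/4}$ up to logarithmic factors, with no condition on the design or the coefficients.

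## 1 Introduction

When the number of variables $p$ is large relative to the sample size $n$, variable selection usually has two stages. A method such as LASSO (Tibshirani, 1996), SCAD (Fan and Li, 2001) or MCP (Zhang, 2010) produces a path of candidate models, and a tuning rule picks one of them. Much of the theory concerns the first stage and shows that some point of the path is the true model; see, for example, Zhao and Yu (2006), Wainwright (2009) and Fan et al. (2014). We call this *path consistency*. The user needs *selection consistency*, which means that the model actually picked is the true one.

Existing tuning rules bridge the two under conditions of their own. The information criteria of Chen and Chen (2008), Fan and Tang (2013) and Wang et al. (2013) charge at least order $\log p$ per variable, and need signals that can pay this charge. Chichignoud et al. (2016) match an oracle bound for LASSO within a constant factor, assuming a sup-norm error bound with a known constant. Sun et al. (2013) tune by stability, under assumptions on the selection probabilities of the base method.

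Feng and Yu (2013, 2019) took a different view. They judge a tuning rule only against the candidates it is given. Their procedure computes the path once on the whole dataset, and treats the remaining choice as a low-dimensional problem to be solved by the cross-validation of Shao (1993). Their theory nevertheless assumes that all nonzero coefficients are much larger than $\sqrt{\log p/n}$. This leaves a basic question. If a short path contains the true model, is choosing from it really a low-dimensional problem?

The difficulty is that the candidates depend on the noise. Take an orthogonal design with one true variable, say the first, whose standardized coefficient $z$ satisfies $1\ll z\ll\sqrt{\log p}$. Let the path be $\emptyset,\{1\},\{1,\hat\jmath\}$, where $\hat\jmath$ is the best remaining variable. This path always contains the true model. However, the false variable improves the fit far more than the true one, so no criterion with a constant charge per variable is consistent.

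The usual remedy is to compute the path on part of the sample (Wasserman and Roeder, 2009) or on a response with added noise (Rasines and Young, 2023). This requires the algorithm to succeed on degraded data, which its success on the actual data does not imply. Tests conditional on the selection event (Lee et al., 2016) use all the data, but can be nearly uninformative when the response is close to the boundary of that event (Kivaranovic and Leeb, 2021). Coding theory has an analogous problem, that of passing from list decoding to unique decoding. Pernice et al. (2025) solve it for symmetric channels through a sharp threshold, giving up a little of the noise level. The Gaussian threshold is due to Tillich and Zémor (2004). We know of no earlier general result that leaves the noise level unchanged.

This paper makes two contributions. (1) We prove a dimension-free inequality, optimal in order, between the error probabilities of listing and of selecting on the same data. (2) We give a selection procedure that applies to any path algorithm. For LASSO, its error is bounded through the failure probability of the path, for every design and every coefficient vector.

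Section 2 fixes the model and the conditions. Section 3 determines the cost of selecting from a path. Section 4 presents the procedure and its guarantees, and Section 5 discusses their limits. Most proofs are in the Appendix.

## 2 Model Setup and Conditions

### 2.1 Linear Model and Path Algorithms

We observe
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$
where $X$ is a deterministic $n\times p$ matrix with columns $X_j$. The true model is $\mathcal O=\{j:\beta_j\ne0\}$, and $\beta_*=\min_{j\in\mathcal O}|\beta_j|$. We treat $\sigma$ as known until Section 5.

A *path algorithm* is any Borel map $y\mapsto\mathcal A(y)$, where $\mathcal A(y)$ is a set of candidates drawn from a finite collection. The map may depend on $X$. Write $N(y)=|\mathcal A(y)|$. Candidates are subsets of $\{1,\dots,p\}$ unless stated otherwise. The *target* $\alpha_0$ is the true candidate: $\mathcal O$ for subsets, or $\operatorname{sgn}(\beta)$ for sign vectors.

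We write $\varphi$ for the standard normal density in any dimension, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. The norm is Euclidean, and $C$ denotes an absolute constant that may change from line to line.

### 2.2 Pairwise Tests

To each pair of candidates we attach a deterministic unit vector $w\in\mathbb R^n$ and a test that chooses one of the two from the value of $w'y$.

**Example 1.** For subsets $\alpha\ne\alpha'$, let $j$ be the smallest index in their symmetric difference. Let $w$ be the normalized residual of $X_j$ on the other columns in $\alpha\cup\alpha'$. Choose the model containing $j$ if and only if $|w'y|>c\sigma$. If the residual is zero, take any $w$ and choose the model without $j$.

This is the ordinary test of one coefficient, with no correction for selection.

### 2.3 Conditions

The following conditions are used in Section 4.

**Condition 1. (Path Condition)** PC$(M,\delta,h)$, with $\delta\le1$:

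1. There is a Borel set $U$ with $P(y\in U)\ge1-\delta$ such that $\alpha_0\in\mathcal A(u+v)$ whenever $u\in U$ and $\|v\|\le h\sigma$.
2. $E[N1\{N>M\}]\le M\delta$.

Part 1 is path consistency with a small margin $h$. We will derive the margin from path consistency itself. Part 2 holds whenever $N\le M$.

**Condition 2. (Test Condition)** For every $\alpha$ that can be listed together with $\alpha_0$, the test for $\{\alpha_0,\alpha\}$ chooses $\alpha_0$ whenever $|w'\varepsilon|<c\sigma$.

This asks only that each test work for a pair fixed in advance.

**Condition 3. (Beta-Min Condition)** For every $\alpha$ that can be listed, the eigenvalues of $X_{\alpha\cup\mathcal O}'X_{\alpha\cup\mathcal O}/n$ are at least $c_*>0$. Also, $\beta_*\ge2c\sigma/\sqrt{c_*n}$.

Condition 3 implies Condition 2 for Example 1. Indeed, $w'X\beta=0$ if $j\notin\mathcal O$, and $|w'X\beta|\ge\beta_*\sqrt{c_*n}\ge2c\sigma$ if $j\in\mathcal O$. We will take $c$ of order $\sqrt{\log M}$.

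## 3 The Cost of Selecting from a Path

### 3.1 A Dimension-Free Bound

We first ask what the best possible selector can achieve. The tool is a change of measure in which the shift may depend on the noise.

**Lemma 1.** Let $\xi\sim\mathcal N(0,I_n)$, let $G:\mathbb R^n\to\mathbb R$ be convex, and let $V\subset\mathbb R^n$ be finite and nonempty. Put
$$G_V(u)=\max_{v\in V}G(u+v),\qquad H(u)=\max_{v\in V}\big(v'u+\|v\|^2/2\big).$$
Then, for every Borel $\psi\ge0$ and every real $a$,
$$E\big[\psi(G_V(\xi))\,1\{H(\xi)\le a\}\big]\le e^aE\psi(G(\xi)).$$

*Proof.* Order $V$, and let $U_v$ be the set of $u$ for which $v$ is the first maximizer of $G(u+v)$. We claim that the translates $U_v+v$ are disjoint.

Suppose $u_1+v_1=u_2+v_2=u_0$ with $u_i\in U_{v_i}$. The points $u_1+v_2$ and $u_2+v_1$ have midpoint $u_0$, and $G$ is at most $G(u_0)$ at both. By convexity it equals $G(u_0)$ at both. Thus $v_1$ and $v_2$ are both maximizers at $u_1$ and at $u_2$, and the ordering forces $v_1=v_2$.

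On $U_v\cap\{H\le a\}$ we have $\varphi(u)\le e^a\varphi(u+v)$. Translate each $U_v$ by $v$ and sum the integrals. $\square$

In the next theorem the candidates are coefficient vectors. It covers, for example, any subset of $\{0,\pm b\}^p$, where a signed model determines the vector. Estimators may be randomized.

**Theorem 1.** Let $\mathcal B\subset\mathbb R^p$ be finite, with $\|X(\beta-\beta')\|\ge z\sigma>0$ for all distinct $\beta,\beta'\in\mathcal B$. Suppose a path algorithm lists at most $M$ members of $\mathcal B$, and $P_\beta\{\beta\notin\mathcal A(y)\}\le\delta$ for all $\beta\in\mathcal B$. Then there is an estimator $\hat\beta$ such that, for every $x>0$,
$$\max_{\beta\in\mathcal B}P_\beta\{\hat\beta\ne\beta\}\le\Big(1+e^{x/2+3x^2/(2z^2)}\Big)\big(\delta+Me^{-x}\big).\tag{1}$$
In particular, for $0<\delta<1$ the error probability is at most
$$2\delta+2\sqrt{M\delta}\,\exp\Big\{\frac{3\log^2(M/\delta)}{2z^2}\Big\}.\tag{2}$$

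The bound does not involve $n$, $p$, the sparsity or the size of $\mathcal B$. For $M\ge2$, selection is consistent whenever $M\delta\to0$ and $z/\log M\to\infty$. To see this, apply (2) with $\max\{\delta,1/(Mz)\}$ in place of $\delta$.

The idea of the proof is as follows. Under a prior on $\mathcal B$, errors arise when two vectors have comparable posterior probability. Push $y$ toward the one with the larger prior weight, so that the posterior odds change by a factor $e^x$. By Lemma 1, this costs only about $e^{x/2}$ in probability. Hence frequent near-ties imply that the true vector often has posterior probability below $e^{-x}$. A list of size $M$ captures at most $Me^{-x}$ of that event, and the remainder is at most $\delta$.

The argument extends to real-valued coefficients, at a cost that depends on the model size.

**Corollary 1.** Let $\mathcal B$ be any set of vectors with at most $d$ nonzero entries, such that $\|X(\beta-\beta')\|\ge z\sigma$ whenever $\beta,\beta'\in\mathcal B$ have different supports. Suppose a path algorithm with $N\le M$ lists the true model with probability at least $1-\delta$ for every $\beta\in\mathcal B$, where $e^{-z^2/6}\le\delta<1$. Then some estimator $\hat\alpha$ satisfies
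$$\sup_{\beta\in\mathcal B}P_\beta\{\hat\alpha\ne\mathcal O\}\le5M\Big\{1+2\sqrt d+2\sqrt{2\log(1/\delta)}\Big\}^d\delta^{1/8}.$$

Two means at distance $z\sigma$ cannot be distinguished with error below $\bar\Phi(z/2)$, so a diverging separation is necessary for consistency. Given this, and for bounded $M$ and $d$, uniform path consistency and uniform selection consistency are attainable on exactly the same classes. This holds for arbitrary $p$ and needs no rate of convergence.

### 3.2 Sharpness

**Proposition 1.** Let $n=p$, $X=I_p$, $\sigma=1$ and $\mathcal B=\{0,z\}^p$. Fix $\kappa>0$ and define $z$ by $p\bar\Phi(z/2)=\kappa$, so that $z\to\infty$ with $p$.

1. Every estimator has worst-case error probability at least $1-e^{-\kappa}$.
2. For each $M\ge4$, some list of size $M$ has worst-case failure probability at most $\kappa^2/(M-3)+C\kappa^{5/2}+o(1)$ as $p\to\infty$.
3. For each $\rho\in(0,1)$ there is a constant $C_{\rho,\kappa}$ such that, for all large $p$ and all $M$, some list of size $M$ has worst-case failure probability at most $C_{\rho,\kappa}M^{-\rho}$.

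Letting $\kappa\to0$ in parts 1 and 2 shows that the leading term $2\sqrt{M\delta}$ in (2) cannot be lowered below $\sqrt{(M-3)\delta}$. Parts 1 and 3 show that $M\delta\to0$ cannot be replaced by $M^\rho\delta\to0$ for any $\rho<1$.

### 3.3 Summary

The cost of selection is governed by the length and the reliability of the path. However, the estimators above come from the minimax theorem, and Corollary 1 deteriorates quickly as $d$ grows. We next give an explicit procedure whose guarantee does not depend on the model size.

## 4 Line Search Selection

A false candidate can defeat the target in a pairwise test only if $|w'\varepsilon|$ is large. In that case, a short move of $y$ along $w$ toward its mean greatly increases the density. The false candidate must usually leave the list during this move, since otherwise the expected length of the list would be too large. The target rarely leaves first, because the boundary of its region has little probability. We therefore compare how long the two candidates last.

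**Algorithm 1.** (Line Search Selection) Fix an integer $K\ge1$ and a step $h>0$, and put $t=Kh$.

S1. Compute $\mathcal A(y)$ from the whole dataset.

S2. For each pair in $\mathcal A(y)$, with its vector $w$, compute $\mathcal A(y+ih\sigma w)$ for $i=\pm1,\dots,\pm K$. The *survival time* of a member of the pair is the largest $k\le K$ such that it is listed for all $|i|\le k$.

S3. The member with the longer survival time wins. If the times are equal, the pairwise test decides.

S4. Return the candidate $\hat\alpha$ that wins all its comparisons. If there is none, return any model.

Selection by a tournament of tests is classical (Birgé, 2006), and the line in S2 is the one used in conditional inference (Lee et al., 2016). The new ingredient is to use *which* candidate truncates the line. This is informative even when the truncation is too close to $y$ for a conditional test to have power. The procedure needs at most $KN(y)^2$ further runs of the path algorithm.

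**Theorem 2.** Under Conditions 1 and 2, LSS satisfies
$$P\{\hat\alpha\ne\alpha_0\}\le\delta+4Me^{t^2/2}\Big(\sqrt{K\delta}+e^{-tc}\Big).\tag{3}$$

For given $t$, the margin enters only through $\sqrt K=\sqrt{t/h}$. It can therefore be taken small enough to follow from path consistency.

### 4.1 General Path Algorithms

For an algorithm with no regularity at all, we use Gaussian smoothing as in Cohen et al. (2019). With $h_0=n^{-1/4}/4$ and an independent $W\sim\mathcal N(0,I_n)$, define
$$\tilde{\mathcal A}(y)=\big\{\alpha:P_W\{\alpha\in\mathcal A(y+h_0\sigma W)\}\ge1/2\big\}.$$

**Theorem 3.** Let a path algorithm satisfy $N\le M$, with $M\ge2$. Fix $\eta\in(0,1)$, put $t=c=\sqrt{2\log(M/\eta)}$, assume Condition 3, and use the tests of Example 1.

1. Suppose $\mathcal O\in\mathcal A(y)$ for all $y$ in an intersection $\Omega$ of $m$ half-spaces, and
$$P\{y\notin\Omega\}\le\delta_1:=(\eta/M)^5\{\log(em)\}^{-1/2}.$$
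Then LSS with $K=\lceil c\sqrt{2\log(m/\delta_1)}\rceil$ has error probability at most $C\eta$.

2. Suppose only that
$$P\{\mathcal O\notin\mathcal A(y)\}\le(\eta/M)^5n^{-1/3}.$$
Then LSS applied to $\tilde{\mathcal A}$, with $K=\lceil4cn^{1/4}\rceil$, has error probability at most $C\eta$.

In part 1, the procedure needs to know $m$ but not $\Omega$. The usual consistency proofs for folded-concave penalties verify an event of this kind, with $m$ of order $p$; see Fan et al. (2014). In part 2, the assumption concerns the original algorithm on the actual data, and $p$ does not appear.

The required signal is $\beta_*\ge\sigma\sqrt{8\log(M/\eta)/(c_*n)}$. For comparison, choosing among $M$ *fixed* one-variable models with $X'X=nI$ already needs $\beta_*\ge(1-o(1))\sigma\sqrt{2\log M/n}$ as $M\to\infty$. In this sense a reliable data-driven path is no harder to choose from than a fixed list.

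### 4.2 LASSO with an Arbitrary Design

For LASSO, Condition 3 can be removed as well. The candidates are now sign vectors. Let $\mathcal C_\nu$ be the set of $(y,\lambda)$, with $\lambda>0$, for which
$$\frac1{2n}\|y-Xb\|^2+\lambda\|b\|_1$$
has a unique minimizer, with sign vector $\nu$. Let $R_\nu$ be the set of $y$ such that $(y,\lambda)\in\mathcal C_\nu$ for some $\lambda$.

Let $\Lambda\subset(0,\infty)$ be a finite union of intervals, with single points allowed, and let
$$\mathcal A(y)=\{\nu:(y,\lambda)\in\mathcal C_\nu\text{ for some }\lambda\in\Lambda\}.$$
This includes both a grid and the entire path.

Two sign vectors occur in the same order on every path that contains both (Section 6.5). Suppose $\nu$ precedes $\nu'$ as $\lambda$ decreases. Fix a unit vector $w$ with
$$w'Xb\le0\ \text{ whenever }\operatorname{sgn}(b)=\nu,\qquad w'u\ge0\ \text{ for all }u\in R_{\nu'},\tag{4}$$
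and choose $\nu'$ if and only if $w'y>c\sigma$. If no such $w$ exists, take any $w$ and let the test always choose $\nu'$. This is a separating-hyperplane test of the kind studied by Goldenshluger et al. (2015).

**Theorem 4.** Let $X$ and $\beta$ be arbitrary, and let $0<\delta\le1/6$ and $M\ge1$. Suppose that, for some interval or point $\Lambda_0\subset\Lambda$,
$$P\big\{(y,\lambda)\in\mathcal C_{\operatorname{sgn}(\beta)}\text{ for some }\lambda\in\Lambda_0\big\}\ge1-\delta,$$
and that $E[N1\{N>M\}]\le M\delta$. Run LSS with the tests (4) and
$$t=c=\bar\Phi^{-1}(\delta)/2,\qquad K=\Big\lceil c\sqrt{2\log(4p^2/\delta)}\Big\rceil.$$
Then
$$P\{\hat\alpha\ne\operatorname{sgn}(\beta)\}\le CM\big\{\delta\log(1/\delta)\log(p/\delta)\big\}^{1/4}.$$

The procedure does not know $\Lambda_0$. The number $\delta$ is a nominal level chosen by the user, and the guarantee holds whenever the actual failure probability is below it. A winning candidate lies on the observed path, so it specifies a tuning parameter.

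For example, take a grid of polylogarithmic size, and suppose one of its values recovers the signs with failure probability at most $p^{-a}$, for some $a>0$. Then LSS recovers them with failure probability at most $p^{-a/4+o(1)}$. The design, signal, noise level and sample size are all unchanged.

## 5 Discussion

We have shown that, in the Gaussian linear model, a short and reliable path is enough for consistent selection from the same data.

LSS needs $\sigma$ only up to a constant factor. Suppose $\hat\sigma/\sigma\in[1/2,2]$ with high probability, and round $\hat\sigma$ down to a power of two. On that event the result takes at most four values, all in $[\sigma/4,2\sigma]$. Theorem 2 applies to each value with $(h,t,c)$ rescaled. A union bound then gives Theorems 3 and 4 with different constants and exponents, and with the failure probability of $\hat\sigma$ added.

Such an estimate exists if all candidates have at most $d$ variables and $d\log(ep)=o(n)$. When the true model is listed, the smallest least-squares residual sum of squares on the list lies between $\min_{|\alpha|\le2d}\|(I-\Pi_\alpha)\varepsilon\|^2$ and $\|\varepsilon\|^2$, where $\Pi_\alpha$ projects onto the columns in $\alpha$. Both are $n\sigma^2(1+o_p(1))$, by chi-square tails and a union bound.

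Several questions remain open.

- We do not know whether the factor $n^{-1/3}$ in Theorem 3 can be removed for models of unbounded size.
- The power of $M$ required by LSS is larger than the optimal one in Theorem 1.
- The proofs use Gaussian shifts, so they do not cover the generalized linear models of Feng and Yu (2013).
- Our target is deterministic. We do not treat their random target, the smallest correct candidate, when the true model is absent from the path.

Finally, $\tilde{\mathcal A}$ is defined through exact Gaussian averages, and we have not studied the numerical performance of LSS.

## 6 Appendix

By rescaling, we take $\sigma=1$ throughout.

### 6.1 Proofs of Theorem 1 and Corollary 1

We use the following form of the minimax theorem (Le Cam, 1986). For a dominated family, finitely many actions and a bounded loss, the minimax risk over randomized rules is attained. It equals the supremum of the Bayes risks over finitely supported priors.

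**Lemma 2.** Let $\mu_1,\dots,\mu_J\in\mathbb R^n$ have prior probabilities $\pi_1\ge\dots\ge\pi_J>0$, and put $f_j(y)=\pi_j\varphi(y-\mu_j)$. For each $j$, let $I_j$ be a set of indices $i<j$ with $\|\mu_i-\mu_j\|\ge z$. Put $g_j=\max_{i\in I_j}f_i$, with $g_j=0$ if $I_j$ is empty. If some list of at most $M$ indices has Bayes failure probability at most $\delta$, then
$$Q:=\sum_j\int\min(f_j,g_j)$$
is at most the right side of (1), for every $x>0$.

*Proof.* Fix $j$ with $I_j$ nonempty, and put $\Delta_i=\mu_i-\mu_j$. Define
$$G(u)=\log\frac{g_j(\mu_j+u)}{f_j(\mu_j+u)}=\max_{i\in I_j}\Big\{\log\frac{\pi_i}{\pi_j}+\Delta_i'u-\frac{\|\Delta_i\|^2}2\Big\},\qquad V=\Big\{\frac{x\Delta_i}{\|\Delta_i\|^2}:i\in I_j\Big\}.$$
Then $G$ is convex and $G_V\ge G+x$. If $G(u)\le x$, then $\pi_i\ge\pi_j$ gives $\Delta_i'u\le x+\|\Delta_i\|^2/2$ for all $i\in I_j$, and hence
$$H(u)\le a:=\frac x2+\frac{3x^2}{2z^2}.$$

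Take $\psi(r)=\min(1,e^{r-x})$. On $\{G\le x\}$ we have $\min(1,e^G)\le\psi(G_V)$, and on $\{G>x\}$ we have $\min(1,e^G)=\psi(G)$. Lemma 1 gives
$$E\min(1,e^{G(\xi)})\le(1+e^a)E\psi(G(\xi)).$$
Multiplying by $\pi_j$ and summing,
$$Q\le(1+e^a)\int\sum_j\min(f_j,e^{-x}g_j).$$
Bound the summand by $f_j$ when $j$ is not listed, and by $e^{-x}\sum_if_i$ when it is listed. The integral is then at most $\delta+Me^{-x}$. $\square$

*Proof of Theorem 1.* Fix a prior, order its means $X\beta$ by prior weight, and take $I_j=\{1,\dots,j-1\}$. With $g_{J+1}=\max_jf_j$, we have $\min(f_j,g_j)=f_j+g_j-g_{j+1}$. The sum telescopes to
$$Q=\int\Big(\sum_jf_j-\max_jf_j\Big),$$
which is the Bayes error. Lemma 2 and the minimax theorem give (1). The choice $x=\log(M/\delta)$ gives (2). $\square$

*Proof of Corollary 1.* For each support $\alpha$, take a maximal $1$-separated subset of the means $X\beta$ with $\beta\in\mathcal B$ and support $\alpha$. Call its elements net points.

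Put $r=\sqrt d+\sqrt{2\log(1/\delta)}$. For each $\alpha\in\mathcal A(y)$, list its net points within distance $r$ of $\Pi_\alpha y$. By comparison of volumes, this list has at most $M_1=M(2r+1)^d$ points. At any net point it fails with probability at most $2\delta$, because $P\{\|\Pi_\alpha\varepsilon\|>r\}\le\delta$.

Fix a finitely supported prior on the net points, and let $I_j$ consist of the $i<j$ whose support differs from that of $j$. Lemma 2 with $x=\log(1/\delta)\le z^2/6$ gives
$$Q\le2\delta^{-3/4}(2\delta+M_1\delta)\le6M_1\delta^{1/4}.$$

Estimate the support by that of the maximizer of $f_j(y)$. Let $f_\circ(y)$ be the largest $f_j(y)$ among indices with a different support, or zero if there are none. Considering the later of these two indices shows that $f_\circ\le\sum_j\min(f_j,g_j)$. Separating unlisted from listed points, the Bayes error is at most
$$2\delta+M_1\int f_\circ\le8M_1^2\delta^{1/4}.$$
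By the minimax theorem, one estimator achieves this bound at all net points.

Every mean in the class is within distance $1$ of a net point with the same support. The corresponding likelihood ratio has second moment at most $e$. By the Cauchy–Schwarz inequality, the error at that mean is at most $(8eM_1^2\delta^{1/4})^{1/2}\le5M_1\delta^{1/8}$. $\square$

### 6.2 Proof of Proposition 1

*Part 1.* Under the uniform prior, the Bayes rule rounds each $y_k$ to the nearer of $0$ and $z$. Its error probability is $1-(1-\kappa/p)^p\ge1-e^{-\kappa}$.

For the other parts, let $Z_k$ be the log-likelihood ratio of the true value of $\beta_k$ against the other value. For every $\beta$, the $Z_k$ are independent $\mathcal N(z^2/2,z^2)$. Their density satisfies
$$f(u)=f(0)e^{u/2-u^2/(2z^2)}\le f(0)e^{u/2},\qquad f(0)=\varphi(z/2)/z.\tag{5}$$
By Mills' ratio, $\kappa_p:=2pf(0)\to\kappa$.

*Part 2.* The magnitudes $|Z_k|=z|y_k-z/2|$ are observed, and rounding errs at $k$ when $Z_k<0$. Relabel the coordinates so that the magnitudes are $r_1<\dots<r_p$. Given the magnitudes, the errors are independent, with probabilities $q_k=(1+e^{r_k})^{-1}$.

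By (5), the distribution function of a magnitude is at most $2f(0)e^{r/2}$ at $r$. Hence
$$q_k\le\min\big\{1,(\kappa_p/(pU_k))^2\big\},$$
where $U_1<\dots<U_p$ are uniform order statistics.

List the rounded vector, the $M-2$ vectors obtained by changing one of its first $M-2$ coordinates, and the vector obtained by changing the first two. This list fails only if there is an error at some $k\ge M-1$, or there are errors at some $k<l$ with $l\ge3$.

Since $E(pU_k)^{-2}\le1/\{(k-1)(k-2)\}$, the first event has probability at most $\kappa_p^2/(M-3)$.

For the second event, use $q_k\le q_k^{1/4}$. The ratio $U_k/U_l$ is Beta$(k,l-k)$ and is independent of $U_l$. The beta moment formula gives
$$Eq_kq_l\le\kappa_p^{5/2}\,E(U_k/U_l)^{-1/2}\,E(pU_l)^{-5/2}\le C\kappa_p^{5/2}k^{-1/2}l^{-2}.$$
The sum over $k<l$ and $l\ge3$ is at most $C\kappa_p^{5/2}$.

*Part 3.* We list the $M$ most likely vectors and use the moment argument of Arıkan (1996). Put $s=1/(1+\rho)>1/2$. The rank $T$ of the true vector is the number of sets $A$ with $\sum_{k\in A}Z_k\le0$, so $T\le\prod_k(1+e^{-sZ_k})$.

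Using $(1+u)^\rho\le1+\min(u,u^\rho)$, the identity $s\rho=1-s$ and (5),
$$E(1+e^{-sZ_k})^\rho\le1+\frac{2f(0)}{s-1/2}.$$
Thus $ET^\rho\le\exp\{\kappa_p/(s-1/2)\}$, and Markov's inequality completes the proof. $\square$

### 6.3 Proof of Theorem 2

For $B\subset\mathbb R^n$, write $P(B)=P\{y\in B\}$. Let $B_\alpha=\{y:\alpha\in\mathcal A(y)\}$. Condition 1 gives
$$\sum_\alpha P(B_\alpha)=EN\le2M,\qquad\sum_\alpha P(B_\alpha\setminus U)=E[N1\{y\notin U\}]\le2M\delta.\tag{6}$$
The target is unlisted with probability at most $\delta$. If it is listed, LSS can err only if it loses to some $\alpha$. Let $w$ be the vector of that pair, and let $k$ be the survival time of $\alpha_0$. The survival time of $\alpha$ is at least $k$.

*Case 1: $k<K$.* For $s\in\{-1,1\}$, let $D_{\alpha,s,k}$ be the set of $y$ such that:

- both candidates are listed at $y+ihsw$ for all $|i|\le k$;
- $\alpha_0$ is not listed at $y+(k+1)hsw$.

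In this case $y$ belongs to one of these sets. Put $v=khsw$. By the definition of $U$,
$$D_{\alpha,s,k}+v\subset B_\alpha\setminus U,\qquad D_{\alpha,s,k}-v\subset B_\alpha.$$
For fixed $\alpha$ and $s$, the sets $D_{\alpha,s,k}-khsw$ are disjoint in $k$. Indeed, starting at a point of such a set and taking steps $hsw$, the target is first absent at step $2k+1$.

The Gaussian density satisfies
$$\varphi(u)=e^{\|v\|^2/2}\{\varphi(u+v)\varphi(u-v)\}^{1/2}.$$
Since $\|v\|\le t$, the Cauchy–Schwarz inequality gives
$$P(D_{\alpha,s,k})\le e^{t^2/2}\big\{P(D_{\alpha,s,k}+v)\,P(D_{\alpha,s,k}-v)\big\}^{1/2}.$$
Sum over $\alpha$ and $0\le k<K$, and apply the Cauchy–Schwarz inequality again. By (6) and the disjointness, the sum is at most
$$e^{t^2/2}(K\cdot2M\delta)^{1/2}(2M)^{1/2}.$$
The two signs together contribute at most $4Me^{t^2/2}\sqrt{K\delta}$.

*Case 2: $k=K$.* The survival times are equal and the test has erred. By Condition 2, for some sign $s$ we have $sw'\varepsilon\ge c$. Also $y-tsw\in B_\alpha$. On this event,
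$$\varphi(\varepsilon)\le e^{-tc+t^2/2}\varphi(\varepsilon-tsw),$$
so its probability is at most $e^{-tc+t^2/2}P(B_\alpha)$. Summing over $\alpha$ and $s$ gives at most $4Me^{-tc+t^2/2}$, and (3) follows. $\square$

### 6.4 Proof of Theorem 3

Two lemmas supply the margin in Condition 1. The first is a relative form of the inequality of Nazarov (2003) for polyhedra.

**Lemma 3.** Let $\Omega$ be an intersection of at most $m$ open or closed half-spaces, with $P\{y\notin\Omega\}\le\delta$, where $0<\delta\le1/2$. If $h\le\{2\log(m/\delta)\}^{-1/2}$, then the closed ball of radius $h$ around $y$ lies in $\Omega$ with probability at least $1-6\delta$.

*Proof.* We may assume $\Omega\ne\mathbb R^n$. Up to boundaries, write the half-spaces as $a_k'\varepsilon\le b_k$ with $\|a_k\|=1$. Put $G(u)=\max_k(a_k'u-b_k)$ and $V=\{ha_k\}_k$, so that $G_V=G+h$. The ball lies in $\Omega$ if $G_V(\varepsilon)<0$.

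Outside an event of probability $\delta$, we have $\max_ka_k'\varepsilon\le\sqrt{2\log(m/\delta)}$, and hence $H(\varepsilon)\le3/2$. Lemma 1 with $\psi=1_{[0,\infty)}$ gives
$$P\{G_V(\varepsilon)\ge0\}\le\delta+e^{3/2}\delta\le6\delta.\qquad\square$$

**Lemma 4.** If $N\le M$ and $P\{\mathcal O\notin\mathcal A(y)\}\le\delta$, with $13\delta^{7/8}\le1$, then $\tilde{\mathcal A}$ satisfies PC$(2M,13\delta^{7/8},h_0)$.

*Proof.* The inclusion probabilities sum to at most $M$, so $|\tilde{\mathcal A}(y)|\le2M$.

Put $u=h_0^2=1/(16\sqrt n)$, and let $L$ be the likelihood ratio of $\mathcal N(X\beta,(1+u)I)$ to $\mathcal N(X\beta,I)$. Under the latter law,
$$EL^8=\big\{(1+u)^{-7}(1-7u)^{-1}\big\}^{n/2}\le e^{27nu^2}\le2.$$
Let $q(y)=P_W\{\mathcal O\in\mathcal A(y+h_0W)\}$. Hölder's inequality gives $E\{1-q(y)\}\le2\delta^{7/8}$. By Markov's inequality, the set $U=\{q\ge\Phi(1)\}$ has probability at least $1-13\delta^{7/8}$.

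For $y\in U$ and $\|v\|\le h_0$, the Neyman–Pearson lemma gives $q(y+v)\ge\Phi(1-\|v\|/h_0)\ge1/2$. Hence $\mathcal O\in\tilde{\mathcal A}(y+v)$. $\square$

*Proof of Theorem 3.* Put $g=M/\eta\ge2$. Condition 2 holds by Section 2.3. If PC$(M',\delta',t/K)$ holds with $M'\le2M$, then (3) bounds the error by
$$\delta'+8\eta\big(g^2\sqrt{K\delta'}+1\big).$$

In part 1, Lemma 3 allows $\delta'=6\delta_1$. Since $\log(m/\delta_1)\le C\log(em)\log g$, we get $K\delta'\le Cg^{-5}\log g$.

In part 2, $t/K\le h_0$, and Lemma 4 allows $\delta'=13g^{-35/8}n^{-7/24}$. Then $K\delta'\le Cg^{-35/8}\sqrt{\log g}$.

In both cases $g^2\sqrt{K\delta'}\le C$ and $\delta'\le C\eta$. $\square$

### 6.5 Proof of Theorem 4

*Step 1: the regions.* Let $b$ be a LASSO solution with sign vector $\nu$ and support $A$. All solutions have the same fit and the same $\ell_1$ norm. Hence $b$ fails to be unique exactly when some $v\ne0$ satisfies
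$$Xv=0,\qquad\sum_{j\in A}\nu_jv_j+\sum_{j\notin A}|v_j|\le0.$$
This criterion depends only on $X$ and $\nu$. So if $\mathcal C_\nu$ is nonempty, every solution with sign vector $\nu$ is unique, and $X_A$ has full column rank. With $b_A=(X_A'X_A)^{-1}(X_A'y-n\lambda\nu_A)$, the KKT conditions describe $\mathcal C_\nu$ by $\lambda>0$ and
$$\nu_jb_j>0\quad(j\in A),\qquad|X_j'(y-X_Ab_A)|\le n\lambda\quad(j\notin A).\tag{7}$$
These are at most $2p$ homogeneous linear inequalities in $(y,\lambda)$. Thus the $\mathcal C_\nu$ are disjoint convex cones, and the $R_\nu$ are convex cones.

For $\nu\ne\nu'$, the triples $(y,\lambda,\lambda')$ with $(y,\lambda)\in\mathcal C_\nu$ and $(y,\lambda')\in\mathcal C_{\nu'}$ form a convex set on which $\lambda-\lambda'$ does not vanish. Its sign is therefore constant. This is the order property used in Section 4.2.

*Step 2: Condition 1.* Put $\tau=\operatorname{sgn}(\beta)$, and let $\Omega$ be the set of $y$ with $(y,\lambda)\in\mathcal C_\tau$ for some $\lambda\in\Lambda_0$. Add the endpoint constraints of $\Lambda_0$ to (7), and eliminate $\lambda$ by comparing each lower bound with each upper bound. This writes $\Omega$ as an intersection of at most $(p+1)^2\le4p^2$ half-spaces. Lemma 3 gives PC$(M,6\delta,t/K)$.

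*Step 3: Condition 2.* Put $z=\bar\Phi^{-1}(\delta)=2c$.

Suppose $\tau$ is the later member of a pair. If no vector satisfies (4), the test always chooses $\tau$. Otherwise $P\{w'y\ge0\}\ge P\{y\in R_\tau\}\ge1-\delta$, so $w'X\beta\ge z$. The test is then correct when $|w'\varepsilon|<c$.

Now suppose $\tau$ precedes the other member $\nu'$. The convex set $R_\tau$ has probability greater than $1/2$, so it contains the mean $X\beta$. For any $b$ with sign vector $\tau$, the second group of inequalities in (7), at $y=Xb$, reduces to
$$|X_j'X_{\mathcal O}(X_{\mathcal O}'X_{\mathcal O})^{-1}\tau_{\mathcal O}|\le1\qquad(j\notin\mathcal O).$$
These do not involve $b$ or $\lambda$, and they hold because $X\beta\in R_\tau$. The first group holds for all small $\lambda$. Therefore nothing follows $\tau$ on the path of $Xb$, and $Xb\notin R_{\nu'}$.

The convex cones $\{Xb:\operatorname{sgn}(b)=\tau\}$ and $R_{\nu'}$ are thus disjoint, so a vector satisfying (4) exists. It has $w'X\beta\le0$, and the test is again correct when $|w'\varepsilon|<c$.

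*Step 4: the bound.* By Theorem 2, the error probability is at most
$$6\delta+4M\Big(e^{z^2/8}\sqrt{6K\delta}+e^{-z^2/8}\Big).$$
Gaussian tail bounds give $\delta\le e^{-z^2/2}\le C\delta\sqrt{\log(1/\delta)}$. Also $K\le C\{\log(1/\delta)\log(p/\delta)\}^{1/2}$. Substituting these proves the theorem. $\square$
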